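\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{dsfont}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{\mathbb{V}}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\cov}{\mathbb{C}}

\title{A Short Proof of Variance Reduction\\ for $\delta$ Hindsight Credit Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\delta$ Hindsight Credit Assignment ($\delta$HCA) estimator credits an action for each later TD error according to how probable that action is in hindsight. \citet{Young} proved that, with exact values and hindsight probabilities, its variance is at most that of the Monte-Carlo advantage estimator. We give a proof of a few lines that computes neither variance. Each term of the difference between the estimators has mean zero given the past and also given the future. The Monte-Carlo estimator is therefore the $\delta$HCA estimator plus uncorrelated noise. The same argument extends Young's guarantee for the policy gradient update from two actions to any finite number.
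\end{abstract}

\section{Monte-Carlo Advantage Estimation}
Let $\tau=(S_0,A_0,R_1,S_1,\dots)$ be the trajectory of a Markov policy $\pi$ in a Markov decision process with discount factor $\gamma$. The state space is arbitrary, rewards may be random, and terminal states are treated as absorbing with zero reward. The quantity to be estimated is the advantage $Q_\pi(a,s)-V_\pi(s)$ of an action $a$ with $\pi(a|s)>0$.

A value estimate $\hat V$ gives TD errors $\delta_t=R_{t+1}+\gamma\hat V(S_{t+1})-\hat V(S_t)$, whose expectations we assume exist. When $\hat V=V_\pi$, the Bellman equation reads $\E[\delta_t|S_t]=0$. For $N\geq1$, the $N$-step Monte-Carlo (MC) estimator is
\begin{equation*}
\hat{\mathcal A}^{MC}_{t,N}(a)=\frac{\mathds{1}(A_t=a)}{\pi(a|S_t)}\sum_{k=0}^{N-1}\gamma^k\delta_{t+k}.
\end{equation*}

\section{Credit Assignment in Hindsight}
\citet{HCA} proposed weighting later rewards by means of the hindsight probabilities
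\begin{equation*}
p_k(a|s,s')=\Prob(A_t=a\,|\,S_t=s,\,S_{t+k}=s'),
\end{equation*}
and \citet{IAAE} developed a related method. Replacing an indicator by its conditional expectation suggests the Rao--Blackwell theorem. However, each term is conditioned on a different state, and the variance of the sum can go up. \citet{Young} gives an example of this, as do \citet{Liu} for off-policy importance weights. \citet[Theorem~3]{COCOA} obtain a variance ordering when reward arrives at only one time step.

\citet{Young} obtained a general guarantee by weighting TD errors. That proof expands both variances as double sums and removes the cross terms with a covariance lemma. It then writes the remaining terms as sums over states and compares them using Bayes' rule. \citet[Section~2.2]{KU} prove a closely related inequality between two efficiency bounds for off-policy evaluation. They too derive a formula for each side, and they compare the two by Jensen's inequality. They also remark that one of their influence functions is a projection of the other onto a tangent space. That remark is the closest precedent we know for the orthogonality proved directly below.

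\section{The $\delta$HCA Estimator}
Young's estimator is
\begin{equation*}
\hat{\mathcal A}^{\delta HCA}_{t,N}(a)=\frac{\mathds{1}(A_t=a)}{\pi(a|S_t)}\delta_t+\sum_{k=1}^{N-1}\gamma^k\frac{p_k(a|S_t,S_{t+k})}{\pi(a|S_t)}\delta_{t+k}.
\end{equation*}
Fix $s$ and $a$, and relabel time so that $t=0$. From here on, all expectations $\E$, variances $\Var$ and covariances $\cov$ are taken under $\pi$ given $S_0=s$. Put
\begin{equation*}
W=\frac{\mathds{1}(A_0=a)}{\pi(a|s)},\qquad W_k=\frac{p_k(a|s,S_k)}{\pi(a|s)}=\E[W|S_k].
\end{equation*}
Write $M$ for the MC estimator and $H$ for the $\delta$HCA estimator. Then
\begin{equation}\label{difference}
H=W\delta_0+\sum_{k=1}^{N-1}\gamma^kW_k\delta_k,\qquad M-H=\sum_{k=1}^{N-1}D_k,\qquad\text{where } D_k=\gamma^k(W-W_k)\,\delta_k.
\end{equation}

Let $\tau_{i:j}=(S_i,A_i,R_{i+1},\dots,S_j)$. For $1\leq k<N$, we cut the trajectory into the \emph{past} $\tau_{0:k}$ and the \emph{future} $\tau_{k:N}$. The past determines $W$, the future determines $\delta_k$, and each determines $W_k$. By the Markov property, the two pieces are independent given $S_k$. Thus conditioning a function of one piece on the other piece is the same as conditioning it on $S_k$.

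We first recall why the estimators have the same mean. The argument is Young's, in the present notation.

\begin{theorem}[{\citealp[Theorem~1]{Young}}]
For any $\hat V$, we have $\E[H]=\E[M]$.
\end{theorem}
\begin{proof}
For each $k$, $\E[D_k|\tau_{k:N}]=\gamma^k(\E[W|S_k]-W_k)\delta_k=0$. Take expectations and sum over $k$.
\end{proof}

\section{The Monte-Carlo Estimator is the $\delta$HCA Estimator plus Uncorrelated Noise}
The main theorem is the following.

\begin{theorem}[{\citealp[Theorem~2]{Young}}]\label{main}
If $\hat V=V_\pi$, then for all $s$, $a$ and $N$,
\begin{equation*}
\Var\big(\hat{\mathcal A}^{\delta HCA}_{t,N}(a)\,\big|\,S_t=s\big)\leq\Var\big(\hat{\mathcal A}^{MC}_{t,N}(a)\,\big|\,S_t=s\big).
\end{equation*}
\end{theorem}

We take the summands of $M$ and $H$ to have finite variance, as the original proof implicitly does.\footnote{This loses no generality. If $\Var(M)=\infty$, the theorem is trivial. Otherwise the partial sums $\sum_{j<k}\gamma^jW\delta_j=\E[M|\tau_{0:k}]$, $1\leq k\leq N$, are square integrable. Hence so are the summands $\gamma^kW\delta_k$ and, for $k\geq1$, their conditional expectations $\E[\gamma^kW\delta_k|\tau_{k:N}]=\gamma^kW_k\delta_k$.} The idea is that a single transition always lies on one side of the cut.

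\begin{lemma}\label{cut}
Suppose $\hat V=V_\pi$, and let $1\leq k<N$. Then $D_k$ is uncorrelated with every finite-variance function $X$ of a single transition $\tau_{j:j+1}$, $0\leq j<N$.
\end{lemma}
\begin{proof}
By the Markov property,
\begin{align}
\E[D_k|\tau_{0:k}]&=\gamma^k\,(W-W_k)\,\E[\delta_k|S_k]=0&&\text{(Bellman equation)},\label{past}\\
\E[D_k|\tau_{k:N}]&=\gamma^k\,(\E[W|S_k]-W_k)\,\delta_k=0&&\text{(definition of $W_k$)}.\label{future}
\end{align}
The past determines $X$ if $j<k$, and the future determines it if $j\geq k$. Conditioning on the piece that determines $X$ gives $\cov(D_k,X)=\E[D_k(X-\E X)]=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Each summand of $H$ in Equation~\ref{difference} is a function of a single transition. So every $D_k$ is uncorrelated with $H$, and so is their sum $M-H$. Therefore
\begin{equation*}
\Var(M)=\Var(H)+\Var(M-H)\geq\Var(H).\qedhere
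\end{equation*}
\end{proof}

The two facts behind Equations~\ref{past} and~\ref{future} both appear in \citet{Young}, where the first removes cross terms and the second gives equality of means. Our contribution is to apply them to the same variable $D_k$ and to notice that no summand of $H$ straddles the cut. The underlying principles are classical. In the decomposition of \citet{Hoeffding}, an interaction between two independent variables is orthogonal to functions of either one, and given $S_k$ the term $D_k$ is such an interaction between past and future. Comparing two estimators by showing that one is uncorrelated with their difference is standard in unbiased estimation \citep{LS}.

The original proof can also be shortened by using Jensen's inequality in place of its Bayes computation, as in \citet{KU}. That version still needs the same two facts. It must then decompose $\Var(M)$, decompose $\Var(H)$, and prove an inequality between corresponding terms. Here one vanishing covariance replaces all three steps. We never consider how the summands of either estimator correlate with each other or how large they are, and the only inequality is $\Var(M-H)\geq0$.

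\section{Covariance of the Policy Gradient Update}
Suppose there are finitely many actions and $\pi$ is differentiable in a parameter vector $\theta$. Showing the dependence on $a$ explicitly, the two update directions at $s$ are
\begin{equation*}
\Delta^{MC}=\sum_aM(a)\nabla_\theta\pi(a|s),\qquad\Delta^{\delta HCA}=\sum_aH(a)\nabla_\theta\pi(a|s),
\end{equation*}
with sums over the actions of positive probability. \citet[Section~5]{Young} shows that the second has no greater variance when there are two actions, and argues informally for more. Lemma~\ref{cut} covers the general case, because $X$ need not refer to the same action as $D_k$. For a random vector, let $\Var$ denote the covariance matrix.

\begin{corollary}
If $\hat V=V_\pi$ and the TD errors have finite variance, then
\begin{equation*}
\Var(\Delta^{MC})=\Var(\Delta^{\delta HCA})+\Var(\Delta^{MC}-\Delta^{\delta HCA}).
\end{equation*}
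In particular, $\Var(\Delta^{MC})-\Var(\Delta^{\delta HCA})$ is positive semidefinite.
\end{corollary}
\begin{proof}
Each coordinate of $\Delta^{MC}-\Delta^{\delta HCA}$ is a linear combination of the $D_k(a)$ with constant coefficients. Each coordinate of $\Delta^{\delta HCA}$ is a sum of functions of single transitions. By Lemma~\ref{cut}, the cross-covariance matrix of the two vectors is zero.
\end{proof}

\section{Conclusion}
Young's variance theorem holds because each term that $\delta$HCA removes is centered given either side of a cut, while each term that it keeps lies on one side. This proves the theorem in full, identifies the variance saved as $\Var(M-H)$, and orders the covariances of the policy gradient updates. As in the original work, $V_\pi$ and $p_k$ must be exact. The comparison of updates concerns a single time $t$, and we make no claim about their sum along a trajectory.

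\end{document}
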